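# Preventive and Reactive Cyber Defense Dynamics Obeys Network-Independent Limits on Oscillation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The continuous-time model of preventive and reactive defenses against push- and pull-based attacks is known to converge. We ask how much the cybersecurity state can rise and fall on its way to equilibrium, and give answers that depend on neither the network's size nor the initial state. Suppose the parameters are time-independent, with cleaning rate $\beta$ and pull-based attack rate $\alpha$. If push-based attack probabilities are symmetric, then the total decline of the compromise probabilities after time $t$, averaged over the nodes, is $O(1/(1+\beta t))$. In particular, the total variation of the fraction of compromised computers is at most an absolute constant. On an arbitrary directed network, the total decline of every node up to time $T$ is $O(\min\{(\beta T)^{1/2},(\beta/\alpha)^{1/4}\})$. The first bound is attained up to an absolute constant, and so is the second whenever it is large. We extend the upper bounds to node-dependent parameters and to the $N$-intertwined epidemic model.

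*Index Terms*—Cybersecurity dynamics, preventive and reactive cyber defense, transient behavior, total variation, security measurement

## I. Introduction

A measurement of the global cybersecurity state is useful only while the state stays near the measured value. Zheng, Lu and Xu [1] made this point for *preventive and reactive cyber defense dynamics* [2], [3]. They contrasted a state that settles down, and can therefore be sampled, with an "unmanageable" state that keeps moving, and they proved that the dynamics settles down. This conclusion has since been generalized [4], [5].

Convergence, however, describes only the end of a trajectory. It leaves room for a long period in which the fraction of compromised computers repeatedly surges and recedes, although neither the attacker nor the defender changes anything. This leads to the following question: *How much can the dynamics oscillate before it converges?* A useful answer should not involve the attack structure or the initial state, because the defender rarely knows them.

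The closest result we know concerns a related epidemic model on undirected networks. There, the infected fraction exceeds its equilibrium value by at most $1/(1+\beta t)$. This was conjectured in [7] and proved in 2026 [8], [9]. It places no restriction on the motion below the equilibrium, where a trajectory may spend arbitrarily long.

**Our contributions.** We make three contributions, stated here for time-independent parameters and node-independent $\alpha$ and $\beta$.

First, on undirected attack structures with symmetric attack probabilities, we bound the sum of *all* decreases that occur after time $t$. Its root mean square over the nodes is $O(1/(1+\beta t))$, from any initial state (Theorem 3). The fraction of compromised computers thus has $O(1/\varepsilon)$ waves of depth $\varepsilon$, and none after a time of order $1/(\beta\varepsilon)$. A late outbreak remains possible, but it will not recede appreciably by itself.

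Second, on arbitrary directed structures, we show that the decreases of any single node up to time $T$ sum to $O(W)$, where
$$W=\min\{(\beta T)^{1/2},(\beta/\alpha)^{1/4}\}$$
(Theorem 4). The differential equation directly gives only $\beta T$.

Third, we show that these orders are optimal (Section V). In particular, suitable strongly connected directed structures produce $\lfloor W/1200\rfloor$ network-wide waves of fixed depth. Edge direction, which is irrelevant to convergence, therefore decides whether oscillation is uniformly bounded.

Section II gives the model and Section III the background. Section IV presents the upper bounds and Section V the matching constructions. Section VI reviews related work, and Section VII concludes. The longer proofs are in the Appendix.

## II. Modeling the Dynamics and Its Oscillation

Let $G=(V,E)$ be a cyber attack structure with $n$ nodes and no loops, and let $i_v(t)$ be the probability that node $v$ is *compromised* at time $t$. Pull-based attacks on $v$ are described by $\alpha_v\in[0,1]$, and the reactive defense by $\beta_v\in(0,1]$. Push-based attacks from $u$ on $v$ are described by $\gamma_{uv}\in[0,1]$, which is zero unless $(u,v)\in E$. The model of [1] is
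$$\frac{di_v}{dt}=-\beta_vi_v+\theta_v(i)(1-i_v),\qquad \theta_v(i)=1-(1-\alpha_v)\prod_{u}(1-\gamma_{uv}i_u),\tag{1}$$
with $i(0)\in[0,1]^n$. We call the system *undirected* if $\gamma_{uv}=\gamma_{vu}$ for all $u,v$. This includes every undirected graph with a common value $\gamma$ on its edges.

*Definition 1: (decline)* For $0\le s<t\le\infty$, the *decline* of node $v$ is
$$D_v(s,t)=\int_s^t\Big(-\frac{di_v}{d\tau}\Big)_+d\tau=\sup\sum_k\big(i_v(t_k)-i_v(t_{k+1})\big)_+ ,$$
where the supremum is over finite increasing sequences of times between $s$ and $t$.

The second expression shows that upper bounds on the decline survive pointwise limits. The decline also controls the increases, since the total variation of $i_v$ on $[0,T]$ is at most $1+2D_v(0,T)$.

A *wave of depth $\varepsilon$* of a function is a time interval across which the function drops by at least $\varepsilon$. We count only non-overlapping waves, so their number is at most the decline divided by $\varepsilon$.

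**Discussion on the assumptions.** Our results concern the deterministic system (1). They do not concern sample paths of the Markov process that it approximates. The parameters must be time-independent, since otherwise waves can be forced from outside. No connectivity, degree or spectral condition is imposed.

**Summary of notations.** The letter $C$ denotes an absolute constant, which may change from line to line. We write $x_+=\max\{x,0\}$ and use a dot for the derivative in $t$. When $\alpha=0$, negative powers of $\alpha$ are $+\infty$.

TABLE I. MAIN NOTATIONS.

| Symbol | Meaning |
|---|---|
| $\alpha$ | $\min_v\alpha_v$ |
| $\beta,\ \bar\beta$ | $\min_v\beta_v$ and $\max_v\beta_v$ |
| $\langle i(t)\rangle$ | the fraction $\frac1n\sum_vi_v(t)$ of compromised nodes |
| $j(t)$ | the trajectory of (1) with $j(0)=0$ |
| $D_v(s,t)$ | the decline of node $v$ between $s$ and $t$ |

## III. Preliminaries

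### A. Cooperative Systems

System (1) leaves $[0,1]^n$ invariant and is *cooperative*: the off-diagonal entries of its Jacobian are nonnegative. Cooperative systems obey the comparison principle, by which a subsolution that starts below a supersolution stays below it [10]. In particular, $j(t)$ is nondecreasing and lies below every trajectory.

### B. Log-Concavity

*Theorem 1: (a special case of Prékopa's theorem [11])* Let $P\subset\mathbb R^a\times\mathbb R^b$ be bounded and convex. Then the volume of $\{q:(q,\ell)\in P\}$ is a log-concave function of $\ell\in\mathbb R^b$.

### C. Previous Results

Every trajectory of (1) converges to an equilibrium [1], [4]. For node-independent parameters with $\alpha>0$, exponential convergence was obtained in [1] outside a parameter set of measure zero.

The *additive model* is (1) with $\theta_v(i)=\alpha_v+\sum_u\gamma_{uv}i_u$ and with no upper limit on the rates. For $\alpha_v\equiv0$ it is the $N$-intertwined model [6].

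*Theorem 2: ([8], as reported in [9])* Consider the undirected additive model on a connected graph, with $\alpha_v\equiv0$, $\beta_v\equiv\beta$ and $i(0)=(1,\dots,1)$. If $i^*$ is the limit of $i(t)$, then $\langle i(t)\rangle-\langle i^*\rangle\le1/(1+\beta t)$.

The results of this subsection are given for comparison and are not used in our proofs.

## IV. New Results

### A. Preparation

The three lemmas below are needed for directed structures. The first gives a network-independent rate at which pull-based attacks erase the initial state.

*Lemma 1:* Every trajectory of (1) satisfies $0\le i_v(t)-j_v(t)\le4e^{-\sqrt{\alpha\beta}\,t}$ for all $v$ and $t$.

*Proof:* We may assume $\alpha>0$. Then $R(t)=\max_vi_v(t)/j_v(t)\ge1$ is locally Lipschitz for $t>0$. At almost every time, its derivative equals that of the ratio at a maximizing node $v$.

A product of nonnegative, nonincreasing, convex functions is convex, so $s\mapsto\theta_v(si)$ is concave on $[0,1]$. Since $i/R\le j$, this gives $\theta_v(i)\le R\theta_v(j)-(R-1)\alpha_v$. Using $i_v=Rj_v$, we obtain
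$$\frac{\dot R}{R}=\theta_v(i)\frac{1-i_v}{i_v}-\theta_v(j)\frac{1-j_v}{j_v}\le-(R-1)\Big[\theta_v(j)+\alpha_v\frac{1-i_v}{i_v}\Big].$$
The bracket is at least $\beta j_v$, because $j_v$ is nondecreasing. It is also at least $\alpha/i_v$, because $\theta_v\ge\alpha_v$. Hence it is at least the geometric mean $\sqrt{\alpha\beta/R}$.

Thus $\rho=R^{-1/2}$ satisfies $\dot\rho\ge\frac12\sqrt{\alpha\beta}(1-\rho^2)$, and so $\rho(t)\ge\tanh(\sqrt{\alpha\beta}\,t/2)$. The claim follows from $i_u-j_u\le1-\rho^2$ for every $u$. ∎

**Remark.** By Lemma 1, the exceptional parameter set in [1, Theorem 7] is empty.

The second lemma represents the moving integral of an interval's indicator by a random interval. Let $J=[a,b)$, where $b=\infty$ is allowed, and let $L>0$. Put $w=\min\{b-a,L\}$. The *$L$-spread* of $J$ is
$$J'=[a+U,\ b+L-U'),$$
where $U$ and $U'$ are independent and uniform on $[0,w]$.

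*Lemma 2:* (a) For every $t$, we have $w\,\mathbb P(t\in J')=|J\cap[t-L,t]|$.

(b) Suppose this number is positive. Let $I=[c,d]$ be a bounded interval containing $t$, and put $m=\min\{d-c,L\}$. Then
$$\mathbb P(J'\subset I\mid t\in J')\le\frac1{L^2}\int_0^m\!\!\int_0^m\mathbf 1\{J\subset[c-L+q,\ d-q']\}\,dq\,dq'.$$

*Proof:* Both sides of (a) rise with slope one on $[a,a+w]$, equal $w$ on $[a+w,b+L-w]$, fall with slope one on $[b+L-w,b+L]$, and vanish elsewhere.

For (b), assume the left side is positive, so that $b<\infty$. Put $A=a+L-c$ and $B=d-b$. The event $J'\subset I$ says that $U\ge L-A$ and $U'\ge L-B$. Given $t\in J'$, the variables $U,U'$ are independent and uniform on initial segments of $[0,L]$. Hence $A,B>0$, and the left side is at most $\min\{A,L\}\min\{B,L\}/L^2$.

The left endpoint of $J'$ is always at most $b$, and its right endpoint is at least $a+L$. Therefore $c\le b$ and $d\ge a+L$, which means $A,B\le d-c$. The bound thus equals $\min\{A,m\}\min\{B,m\}/L^2$, which is the right side. ∎

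To iterate Lemma 2, let $\chi$ be the indicator of $\mathbb R_+^2=[0,\infty)^2$. For $0\le\ell\le L$, define a positive linear operator by
$$(\mathcal K_{\ell,L}\Psi)(x,y)=\frac{1}{L^2}\int_0^m\!\!\int_0^m\Psi(x+L-\ell-q,\ y+\ell-q')\,dq\,dq',\qquad m=\min\{x+y,L\},$$
for $(x,y)\in\mathbb R_+^2$, and by zero elsewhere.

*Lemma 3:* There is an absolute constant $p\in(1,3/2]$ such that, for all $k\ge1$, $h>0$, $L_r>0$ and $\ell_r\in[0,L_r]$,
$$(\mathcal K_{\ell_1,L_1}\cdots\mathcal K_{\ell_k,L_k}\chi)(h,h)\le C\,h^p\,(L_1^2+\dots+L_k^2)^{-p/2}.$$

### B. Undirected Attack Structures

*Theorem 3:* Suppose system (1) is undirected. For every initial state and every $t\ge2/\beta$,
$$\Big(\frac1n\sum_vD_v(t,\infty)^2\Big)^{1/2}\le\frac{C}{\beta t}.$$
For $t=0$, the left side is at most $C\bar\beta/\beta$. In particular, if $\beta_v\equiv\beta$, it is at most $C/(1+\beta t)$ for all $t\ge0$.

**Remark.** From the all-compromised state the trajectory is nonincreasing, and its decline is its distance from equilibrium. In that case, Theorem 3 gives the order of Theorem 2 with a worse constant. Its main content concerns the other initial states, from which nodes may alternate between rising and falling. The proof uses a Lyapunov-type functional supported on the nodes that are currently falling.

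### C. Arbitrary Attack Structures

*Theorem 4:* For every system (1), every initial state, every node $v$ and every $T>0$,
$$D_v(0,T)\le C\,\bar\beta^{1/2}\min\{T^{1/2},(\alpha\beta)^{-1/4}\}.$$
If $\beta_v\equiv\beta$, this reads $D_v(0,T)\le CW$ with $W=\min\{(\beta T)^{1/2},(\beta/\alpha)^{1/4}\}$.

**Remark.** The proof approximates $i_v(t)$ by the probability that $t$ belongs to a random union of intervals. A component at time $t$ is unlikely to be much shorter than $\sqrt{t/\bar\beta}$, and the decline is at most the expected number of components that have ended.

### D. Extension and Cybersecurity Meaning

*Corollary 1:* Theorems 3 and 4 hold for the additive model.

*Proof:* Multiply all rates of the additive model by a small $\lambda>0$, use them in (1), and observe the solution at time $t/\lambda$. As $\lambda\to0$, the resulting vector field converges uniformly on $[0,1]^n$ to the additive one, so the trajectories converge. The bounds are invariant under this rescaling and survive pointwise limits. ∎

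Suppose the defender reads $\langle i\rangle$ at any increasing sequence of times. Call a reading *$\varepsilon$-stale* if $\langle i\rangle$ moves at least $\varepsilon$ away from it before the next reading.

*Corollary 2:* Let $\beta_v\equiv\beta$. At most $C(1+W)/\varepsilon$ readings become $\varepsilon$-stale by time $T$. If the system is undirected, at most $C/\varepsilon$ readings ever do, and
$$\langle i(s)\rangle\ge\langle i(t)\rangle-\frac{C}{1+\beta t}\qquad\text{for all }s\ge t.$$

*Proof:* Each stale reading accounts for at least $\varepsilon$ of the total variation of $\langle i\rangle$. The decline of $\langle i\rangle$ is at most the average of the $D_v$. Now apply Theorems 3 and 4. ∎

Thus, in an undirected system, a late reading certifies a lower bound on all future values, and the defender needs to know only $\beta$.

## V. Construction-Based Validation

Since the bounds concern worst cases, we test their tightness by exact constructions instead of simulation.

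**Tightness of Theorem 3.** Take one undirected edge, with $\alpha_v\equiv0$, $\beta_v\equiv\gamma=\beta$ and both nodes initially compromised. Then $i_v(t)=1/(1+\beta t)$, so $D_v(t,\infty)=1/(1+\beta t)$.

**Tightness of Theorem 4.** Say that $f$ *alternates $r$ times* in $[0,T]$ if there are times $s_1<t_1<\dots<s_r<t_r$ in $[0,T]$ with $f(s_k)\ge1/4$ and $f(t_k)\le1/10$ for all $k$.

*Theorem 5:* Let $\alpha\in[0,1]$, $\beta\in(0,1]$ and $T>0$, and let $r$ be an integer with $1\le r\le W/1200$. The following hold with $\alpha_v\equiv\alpha$ and $\beta_v\equiv\beta$.

(a) There are a strongly connected directed structure with $O(r^4)$ nodes and $\gamma=\beta$ on every edge, and an initial state, for which $\langle i\rangle$ alternates $r$ times in $[0,T]$.

(b) There are an undirected system with edge-dependent $\gamma_{uv}$, an initial state and a node $v$ for which $i_v$ alternates $r$ times in $[0,T]$.

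By Theorem 4 and part (a), the largest possible decline of $\langle i\rangle$ on $[0,T]$ is $\Theta(W)$ whenever $W\ge1200$. Here the worst case is over structures, push-based attack probabilities and initial states. Part (a) also shows that Theorem 3 fails without symmetry. Part (b) shows that it fails without the average over nodes.

## VI. Related Work

The model originates in [2], [3], and our question arises from the discussion of measurability in [1]. Convergence was extended in [4] to a class containing both (1) and the additive model, and time-dependent parameters were treated in [5]. These works address the limiting behavior.

For the additive model, [7]–[9] give the network-independent envelope of Theorem 2, and [9] reports numerical counterexamples from [8] on directed graphs. The undirected additive model is a gradient flow (see, e.g., [12]). This excludes periodic orbits, but does not by itself bound the length of trajectories uniformly over networks. Keliger [13] describes trajectories from sufficiently small initial states on a fixed network. Multiple peaks in network SIR models are studied in [14]. We know of no earlier network-independent bound on the total variation for either of our models, other than the trivial one that is linear in time.

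Our results and methods have relatives elsewhere. Theorem 3 is akin to the large-time monotonicity that Grenier and Hamel [15] proved for Fisher–KPP equations with localized initial data. The ratio argument in Lemma 1 is a standard device for subhomogeneous systems [16]. The $L$-spread is inspired by evolving sets [17], with the difference that its two endpoints move independently. The square root in Theorem 4 resembles the asymptotic regularity rate for nonexpansive maps [18], although the flow of (1) can greatly amplify differences between states.

## VII. Conclusion

For a common cleaning rate, we have determined the worst-case order of transient oscillation in system (1). In undirected systems, the average decline after time $t$ has order $1/(1+\beta t)$. In directed systems, the decline up to time $T$ has order $\min\{(\beta T)^{1/2},(\beta/\alpha)^{1/4}\}$ once this quantity is large.

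Our constants are large, and we have not optimized them. It remains open whether the average decline in undirected systems with a common $\beta$ is always at most $1/(1+\beta t)$, and what the optimal dependence on $\bar\beta/\beta$ is.

## Appendix

*Proof:* (proof of Lemma 3)

**Step 1: centering.** Put $x_0=y_0=h$ and
$$x_r=x_{r-1}+L_r-\ell_r-q_r,\qquad y_r=y_{r-1}+\ell_r-q_r'.$$
The quantity to be bounded is $\prod_rL_r^{-2}$ times the volume of the set of $(q,q')\in\mathbb R^{2k}$ such that, for all $r$,
$$0\le q_r,q_r'\le L_r,\qquad q_r,q_r'\le x_{r-1}+y_{r-1},\qquad x_r,y_r\ge0.$$
These constraints are jointly affine in $(q,q',\ell)$. By Theorem 1, the volume is log-concave in $\ell\in\prod_r[0,L_r]$. Exchanging $q$ and $q'$ shows that it is unchanged when every $\ell_r$ is replaced by $L_r-\ell_r$. It is therefore largest when every $\ell_r=L_r/2$. We consider only this case, and write $\mathcal K_L=\mathcal K_{L/2,L}$.

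**Step 2: one application of $\mathcal K_L$.** For $z=(x,y)$, let $\Phi(z)=x+y-\kappa|z|$, where $\kappa=10^{-4}$ and $|z|$ is the Euclidean norm. We claim that there are absolute constants $p\in(1,3/2]$ and $c\in(0,1/2]$ such that
$$\mathcal K_L(\Phi_+^p)(z)\le\Big(1-c\min\Big\{1,\frac L{x+y}\Big\}^2\Big)\Phi(z)^p\qquad\text{for }z\in\mathbb R_+^2\setminus\{0\}.\tag{2}$$
By scaling, assume $x+y=1$, so that $m=\min\{1,L\}$ and $\Phi(z)\ge1-\kappa$. The left side of (2) is $(m/L)^2\,\mathbb E\,\Phi(Z)_+^p$, where
$$Z=z+(L/2-q,\ L/2-q')$$
and $q,q'$ are independent and uniform on $[0,m]$. If $L\ge8$, this is at most $L^{-2}(1+L)^{3/2}\le27/64\le\Phi(z)^p/2$, as required.

Now let $L<8$. Then $|Z|\le7$, and $Z$ is uniform on a square of side $m$ with center $z^0=z+\frac{L-m}2(1,1)$. Let $e=z^0/|z^0|$, and let $e^\perp$ be a unit vector orthogonal to it. We have $|Z|\ge Z\cdot e+(Z\cdot e^\perp)^2/14$ and $\mathbb E(Z\cdot e^\perp)^2=m^2/12$. Hence
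$$\mathbb E\,\Phi(Z)\le\Phi(z^0)-\kappa m^2/168.$$

The coordinates of $Z$ sum to $|1-L|+(m-q)+(m-q')\ge0$, so $\Phi(Z)\ge-7\kappa$. The event $\Phi(Z)<0$ requires this sum to be below $7\kappa$. That is possible only if $m\ge1/2$, and it has probability at most $(7\kappa/m)^2$. Thus
$$\mathbb E(-\Phi(Z))_+\le16(7\kappa)^3m^2\le\kappa m^2/336.$$
Since $\Phi(z^0)\le8$ and $\mathbb E\,\Phi(Z)\ge1-7\kappa$, the mean $\bar\Phi=\mathbb E\,\Phi(Z)_+$ satisfies
$$1/2\le\bar\Phi\le(1-c_1m^2)\Phi(z^0),\qquad c_1=\kappa/2688.$$

The function $\Phi_+$ is $2$-Lipschitz, so the variance of $\Phi(Z)_+$ is at most $m^2$. Apply the inequality $s^p\le(2-p)s+(p-1)s^2$ to $s=\Phi(Z)_+/\bar\Phi$, with $p=1+c_1/8$. This gives
$$\mathbb E\,\Phi(Z)_+^p\le\bar\Phi^p\big(1+4(p-1)m^2\big)\le(1-c_1m^2/2)\,\Phi(z^0)^p.$$

It remains to check that $(m/L)^2\Phi(z^0)^p\le\Phi(z)^p$. For $L\le1$ this is an equality. For $L>1$, Bernoulli's inequality gives
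$$\Phi(z^0)\le\Phi(z)+L-1\le\Phi(z)L^{1/(1-\kappa)},$$
and $p/(1-\kappa)\le2$. This proves (2) with $c=c_1/2$.

**Step 3: iteration.** Put $\Lambda^2=\sum_rL_r^2$ and $\Psi=\mathcal K_{L_1}\cdots\mathcal K_{L_k}\chi$. We show by induction on $k$ that
$$\Psi(z)\le\Big(\frac{2\Phi(z)}{\sqrt c\,\Lambda}\Big)^p\qquad\text{for }z\in\mathbb R_+^2.$$
We have $\Psi(0)=0$, so let $s=x+y>0$.

If $\max\{s,L_1\}\ge\sqrt c\,\Lambda$, which always holds for $k=1$, the claim follows from
$$\Psi(z)\le\Big(\frac s{\max\{s,L_1\}}\Big)^2\le\Big(\frac s{\max\{s,L_1\}}\Big)^p$$
and $s\le2\Phi(z)$. Otherwise $L_1/\Lambda\le\sqrt c\min\{1,L_1/s\}$. Then $\Lambda'^2=\Lambda^2-L_1^2$ satisfies
$$(\Lambda'/\Lambda)^p\ge(\Lambda'/\Lambda)^2\ge1-c\min\{1,L_1/s\}^2.$$
The claim now follows from (2) and the induction hypothesis for $L_2,\dots,L_k$. Taking $z=(h,h)$ proves the lemma. ∎

*Proof:* (proof of Theorem 3)

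**Step 1: the functional.** We work at times $t\ge1/\beta$, and put
$$\epsilon(t)=\beta e^{-\beta t},\qquad b_v=\beta_v-\epsilon\in[\beta/2,1],\qquad\eta_v=\frac{b_vi_v}{1-i_v}.$$
We first check that $i_v<1$ and $\eta_v<1$. Since $\theta_v\le1$,
$$i_v\le m_v:=\frac{1+\beta_ve^{-(1+\beta_v)t}}{1+\beta_v}\in[1/2,1).$$
The function $s\mapsto se^{-st}$ decreases for $s\ge1/t$, so $\beta_ve^{-\beta_vt}\le\epsilon$. Also $t\ge1$. Hence $(1+b_v)m_v\le1+\epsilon/e-\epsilon/2<1$, which gives $\eta_v<1$.

Let $B=B(t)=\{v:\theta_v<\eta_v\}$, and define
$$\sigma_v=\log\max\Big\{1,\frac{1-\theta_v}{1-\eta_v}\Big\},\qquad\omega_v=\Big(-\frac{di_v}{dt}-\epsilon i_v\Big)_+,\qquad\mathcal E=\frac1n\sum_vi_v\sigma_v.$$
Both $\sigma_v$ and $\omega_v$ vanish outside $B$, and
$$\omega_v=(1-i_v)(\eta_v-\theta_v)_+=(1-i_v)(1-\eta_v)(e^{\sigma_v}-1),\qquad\omega_v\le\sigma_v.\tag{3}$$
Each $\sigma_v$ is locally Lipschitz, with derivative zero almost everywhere on $\{\sigma_v=0\}$. Differential inequalities below are meant almost everywhere.

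**Step 2: differentiation.** Fix $v\in B$. Write $x=i_v>0$, and drop the index $v$ from $\eta,\sigma,\omega$. From $\dot x=-\omega-\epsilon x$ and $\dot b_v=\beta\epsilon$, we get
$$\dot\sigma=\frac{\dot\eta}{1-\eta}-\sum_u\frac{\gamma_{uv}}{1-\gamma_{uv}i_u}\frac{di_u}{dt},\qquad\dot\eta=\frac{\epsilon(\beta x-\eta)}{1-x}-\frac{\eta\omega}{x(1-x)}.$$
We use $-di_u/dt\le\omega_u+\epsilon i_u$, together with
$$\sum_u\frac{\gamma_{uv}i_u}{1-\gamma_{uv}i_u}\le\prod_u\frac1{1-\gamma_{uv}i_u}-1\le\frac\eta{1-\eta}.$$
The terms proportional to $\epsilon$ then sum to at most
$$\epsilon\cdot\frac x{1-x}\cdot\frac{\beta-\eta}{1-\eta}\le2\beta\epsilon.$$
Indeed, the left side is positive only if $\eta<\beta$, and then $x/(1-x)=\eta/b_v\le2$ and $(\beta-\eta)/(1-\eta)\le\beta$. Consequently,
$$\frac{d(x\sigma)}{dt}\le-\omega\sigma-\frac{\eta\omega}{(1-\eta)(1-x)}+x\sum_{u\in B}\frac{\gamma_{uv}\omega_u}{1-\gamma_{uv}i_u}+2\beta\epsilon.\tag{4}$$

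**Step 3: symmetry.** Sum (4) over $v\in B$ and exchange $u$ and $v$ in the double sum. Because $\gamma_{uv}=\gamma_{vu}$, that sum becomes $\sum_{v\in B}\omega_vS_v$, where
$$S_v=\sum_{u\in B}\frac{\gamma_{uv}i_u}{1-\gamma_{uv}i_v}.$$
In the notation of Step 2, we claim that
$$S_v\le\Big(1-\frac x6\Big)\frac\eta{(1-\eta)(1-x)}.\tag{5}$$
Let $g=\max_{u\in B}\gamma_{uv}$. Since
$$\sum_u\gamma_{uv}i_u\le-\log(1-\theta_v)\le-\log(1-\eta)\le\frac{\eta}{\sqrt{1-\eta}},$$
we have
$$S_v\le\frac\eta{(1-\eta)(1-x)}\cdot\frac{1-x}{1-gx}\cdot\sqrt{1-\eta}.$$
The last two factors are both at most one.

If $g\le5/6$, then $(1-x)/(1-gx)\le1-(1-g)x\le1-x/6$.

If $g>5/6$, choose $u\in B$ with $\gamma_{uv}=g$. By symmetry, $gx\le\theta_u<\eta_u\le i_u/(1-i_u)$, so $i_u\ge gx/2$. Therefore $\eta>\theta_v\ge gi_u\ge g^2x/2\ge x/3$, and $\sqrt{1-\eta}\le1-x/6$. This proves (5).

Combining (3)–(5), we obtain
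$$\dot{\mathcal E}\le-\frac1n\sum_vQ_v+2\beta\epsilon,\qquad Q_v=\omega_v\sigma_v+\tfrac16i_v\eta_v(e^{\sigma_v}-1).\tag{6}$$

**Step 4: decay of the functional.** We show that $Q_v\ge\frac1{12}\beta^{2/3}(x\sigma)^{4/3}$. If $\eta>1/2$, this follows from $e^\sigma-1\ge\sigma^{4/3}$. If $\eta\le1/2$, then (3) and $b_v\ge\beta/2$ give
$$12Q_v\ge(1-x)\sigma^2+\frac{\beta x^2\sigma}{1-x}\ge\big((1-x)\sigma^2\big)^{1/3}\Big(\frac{\beta x^2\sigma}{1-x}\Big)^{2/3}\ge\beta^{2/3}(x\sigma)^{4/3}.$$
By Jensen's inequality,
$$\dot{\mathcal E}\le-\tfrac1{12}\beta^{2/3}\mathcal E^{4/3}+2\beta^2e^{-\beta t}.$$
The function $37^3\beta(\beta t-1)^{-3}$ is a supersolution of the corresponding equation, because $37^3/12>2(s-1)^4e^{-s}$ for $s\ge1$. It tends to infinity as $t\downarrow1/\beta$. Hence, whatever the initial state,
$$\mathcal E(t)\le C\beta(\beta t)^{-3}\qquad\text{for }t\ge2/\beta.$$

**Step 5: the decline.** By (3), $Q_v\ge\omega_v^2$. Integrating (6) gives, for $s\ge2/\beta$,
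$$\frac1n\sum_v\int_s^\infty\omega_v^2\,dt\le\mathcal E(s)+2\epsilon(s)\le C\beta(\beta s)^{-3}.$$
By the Cauchy–Schwarz inequality, the root mean square over $v$ of $\int_s^{2s}\omega_v\,dt$ is at most $C/(\beta s)$. Sum this over $s=t,2t,4t,\dots$ using Minkowski's inequality. Since
$$D_v(t,\infty)\le\int_t^\infty\omega_v\,ds+e^{-\beta t},$$
the first assertion follows. The others follow from $D_v(0,2/\beta)\le2\bar\beta/\beta$, which holds because $di_v/dt\ge-\bar\beta$. ∎

*Proof:* (proof of Theorem 4)

**Step 1: Picard iteration.** Put $i^0\equiv0$, and let $i^{k+1}$ solve the linear equations
$$\frac{di_v^{k+1}}{dt}=-\beta_vi_v^{k+1}+\theta_v^k(t)(1-i_v^{k+1}),\qquad i^{k+1}(0)=i(0).$$
Here $\theta_v^k(t)=\theta_v(i^k(t))$ for $t\ge0$, and $\theta_v^k(t)=0$ for $t<0$. Define $j^k$ in the same way from the initial state $0$. All iterates lie in $[0,1]^n$. Since $\theta_v$ is Lipschitz, $i^k\to i$ and $j^k\to j$ locally uniformly.

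For fixed $v,k,t$, put $S(\ell)=\exp(-\int_{t-\ell}^t\theta_v^k)$. Let $L$ be exponential with rate $\beta_v$. Variation of constants, applied to $i_v^{k+1}$ and to $1-i_v^{k+1}$, gives
$$i_v^{k+1}(t)=\int_0^te^{-\beta_v\ell}S(\ell)\theta_v^k(t-\ell)\,d\ell+i_v(0)e^{-\beta_vt}S(t),\tag{7}$$
$$1-i_v^{k+1}(t)=\mathbb E\big[(1-i_v(0)\mathbf 1\{L>t\})\,S(L)\big].\tag{8}$$

**Step 2: random sets.** We construct random sets $X_v^k\subset[0,\infty)$ with $\mathbb P(t\in X_v^k)=i_v^k(t)$. Each is a finite union of intervals $[a,b)$, and has a finite expected number of components. Start with $X_v^0=\emptyset$.

Given the laws at level $k$, form a set $Y$ as follows, with all choices independent. Include $[0,\infty)$ with probability $\alpha_v$, and for each $u$ include a copy of $X_u^k$ with probability $\gamma_{uv}$. Let $\nu$ be the mean measure of the components of $Y$. It is a finite measure on intervals, and $\nu\{J:s\in J\}=\theta_v^k(s)$.

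Next draw $L$ as in (8). Given $L$, take a Poisson collection of intervals $J$ with intensity $\min\{|J|,L\}\,\nu(dJ)$, and replace each by an independent $L$-spread $J'$. Let $X_v^{k+1}$ be the union of these spreads, together with $[0,L)$, which is included independently with probability $i_v(0)$.

By Lemma 2(a), given $L$, the number of spreads containing $t$ is Poisson with mean $\int_{t-L}^t\theta_v^k$. Thus (8) gives $\mathbb P(t\in X_v^{k+1})=i_v^{k+1}(t)$.

We also have
$$\mathbb P\big([t,\infty)\subset X_v^k\big)\ge j_v^k(t).\tag{9}$$
Indeed, if (9) holds at level $k$, then the unbounded intervals containing $s\ge0$ have $\nu$-measure at least $\theta_v(j^k(s))$. Their spreads are unbounded. The same Poisson computation, with (8) for the initial state $0$, gives (9) at level $k+1$.

**Step 3: a recursion for short components.** Let $F_v^k(t;x,y)$ be the probability that $t$ lies in a component of $X_v^k$ contained in $[t-x,t+y]$. Let $H(t;x,y)$ be the corresponding probability for $Y$, so that
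$$H(t;x,y)=\nu\{J:t\in J\subset[t-x,t+y]\}.$$
Both functions vanish unless $x,y\ge0$.

On the event defining $H$, the half-line was not included in $Y$. Order the nodes, and consider the first $u$ whose included copy contains $t$. Its component at $t$ is contained in that of $Y$. Therefore
$$H(t;\cdot)\le\sum_u\pi_u(t)F_u^k(t;\cdot),\qquad\sum_u\pi_u(t)i_u^k(t)\le\theta_v^k(t),\tag{10}$$
where $\pi_u(t)=(1-\alpha_v)\gamma_{uv}\prod_{u'<u}(1-\gamma_{u'v}i_{u'}^k(t))$.

Now fix $t$ and condition on $L$. Give each pair $(J,J')$ with $t\in J'$ an independent *lag*, uniform on $\{\ell\in[0,L]:t-\ell\in J\}$. By Lemma 2(a), the resulting pairs $(J,\ell)$ form a Poisson process with intensity
$$\mathbf 1\{t-\ell\in J\}\,\nu(dJ)\,d\ell,\qquad0\le\ell\le L.$$
Given $(J,\ell)$, the interval $J'$ is an $L$-spread of $J$ conditioned to contain $t$. The probability that no lag is below $\ell$ is $S(\ell)$.

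Suppose $t$ lies in a component of $X_v^{k+1}$ contained in $I=[t-x,t+y]$. There are two cases.

- Some spread contains $t$. Then the one with the smallest lag is contained in $I$. By Lemma 2(b), this has conditional probability at most
$$\int_0^{\min\{L,t\}}S(\ell)\,\big(\mathcal K_{\ell,L}H(t-\ell;\cdot)\big)(x,y)\,d\ell.$$
- No spread contains $t$. Then $[0,L)$ was included and $t\in[0,L)\subset I$. This forces $x\ge t$ and $y\ge L-t$, in which case $(\mathcal K_{t,L}\chi)(x,y)=1$. So this case requires $L>t$, and has conditional probability at most $i_v(0)S(t)(\mathcal K_{t,L}\chi)(x,y)$.

Put $\overline{\mathcal K}_{v,\ell}=\mathbb E\,\mathcal K_{\ell,\ell+\xi}$, where $\xi$ is exponential with rate $\beta_v$. Averaging over $L$ and using its lack of memory, we find
$$F_v^{k+1}(t;\cdot)\le\int_0^te^{-\beta_v\ell}S(\ell)\,\overline{\mathcal K}_{v,\ell}H(t-\ell;\cdot)\,d\ell+i_v(0)e^{-\beta_vt}S(t)\,\overline{\mathcal K}_{v,t}\chi.\tag{11}$$

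**Step 4: short components are rare.** Substitute (10) into (11) repeatedly, starting from $F^0=0$. This gives
$$F_v^k(t;\cdot)\le\int\overline{\mathcal K}_{v_1,\ell_1}\cdots\overline{\mathcal K}_{v_r,\ell_r}\chi\ d\mu,$$
where $\mu$ is a measure on sequences $(v_1,\ell_1),\dots,(v_r,\ell_r)$ with $1\le r\le k$ and $\sum_s\ell_s=t$. By induction, (7) and the second inequality in (10) show that the mass of $\mu$ is at most $i_v^k(t)\le1$.

Fix such a sequence, with $t>0$. It involves $L_s=\ell_s+\xi_s$, where the $\xi_s$ are exponential with rates at most $\bar\beta$. We have $\sum_sL_s^2\ge\sum_s\ell_s\xi_s$. Jensen's inequality with weights $\ell_s/t$ yields
$$\mathbb E\Big(\sum_sL_s^2\Big)^{-p/2}\le t^{-p/2}\sum_s\frac{\ell_s}t\,\mathbb E\,\xi_s^{-p/2}\le\Gamma(1-p/2)\,(\bar\beta/t)^{p/2}.$$
Let $\operatorname{len}(t)$ be the length of the component of $X_v^k$ containing $t$, with $\operatorname{len}(t)=\infty$ if there is none. Lemma 3 gives
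$$\mathbb P(\operatorname{len}(t)\le h)\le F_v^k(t;h,h)\le C\Big(h\sqrt{\bar\beta/t}\Big)^p.$$
By (9), the same probability is at most $g=i_v^k(t)-j_v^k(t)$. Split the following integral at $h=g^{1/p}\sqrt{t/\bar\beta}$. Since $p>1$, we obtain
$$\mathbb E\frac1{\operatorname{len}(t)}=\int_0^\infty\mathbb P(\operatorname{len}(t)\le h)\frac{dh}{h^2}\le C\,g^{1-1/p}\sqrt{\bar\beta/t}.\tag{12}$$

**Step 5: counting components.** For $s<s'$, we have $(i_v^k(s)-i_v^k(s'))_+\le\mathbb P(s\in X_v^k,\ s'\notin X_v^k)$. This event requires a component to end in $(s,s']$. So the decline of $i_v^k$ on $[0,T]$ is at most the expected number of components that end by time $T$.

Each such component contributes exactly one to $\int_0^Tdt/\operatorname{len}(t)$. Apply (12) and let $k\to\infty$, using dominated convergence:
$$D_v(0,T)\le C\sqrt{\bar\beta}\int_0^T\big(i_v(t)-j_v(t)\big)^{1-1/p}\,\frac{dt}{\sqrt t}.$$
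The integral is at most $2\sqrt T$. By Lemma 1, it is also at most $C(\alpha\beta)^{-1/4}$. ∎

*Proof:* (proof of Theorem 5) We store a weak alternating signal in a delay line and amplify its output. Use the time $\tau=\beta t$, with primes denoting derivatives in $\tau$. Put
$$a=\alpha/\beta,\quad\ell=3200r,\quad M=2r\ell,\quad K=4M,\quad m=400M,\quad\delta=1/m.$$
The hypothesis gives $M\le W^2/225$. Hence $M\le\beta T$ and $aM\le\delta/100$. Let $P$ be the set of integers $0\le k<M$ for which $\lfloor k/\ell\rfloor$ is even.

**Step 1: a delay line.** Suppose $y_0,\dots,y_K,z$ take values in $[0,1]$, with $y_k(0)=\delta\mathbf 1\{k\in P\}$, and satisfy
$$y_k'=-y_k+(1-y_k)h_k,\qquad y_{k+1}-y_{k+1}^2\le h_k\le a+y_{k+1}\qquad(k<K),\tag{13}$$
$$z'=-z+(1-z)g,\qquad1-e^{-my_0}\le g\le a+my_0.\tag{14}$$
Let $N(\tau)$ be Poisson with mean $\tau$, and put $\bar y_k(\tau)=\delta\,\mathbb P(k+N(\tau)\in P)$. Then $\bar y_k'=-\bar y_k+\bar y_{k+1}$ and $\bar y_M=0$.

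The functions $\bar y_k+a\tau+\mathbb P(N(\tau)\ge K-k)$ solve $Y_k'=-Y_k+Y_{k+1}+a$, and the one with $k=K$ is at least one. By comparison, they dominate the $y_k$. Chernoff's bound gives $\mathbb P(N(M)\ge3M)\le e^{-M}\le\delta/100$. Thus
$$y_k\le\bar y_k+\delta/50\le1.02\,\delta\qquad\text{for }k\le M,\ \tau\le M.$$
For $k<M$, (13) now gives $y_k'\ge-y_k+y_{k+1}-4\delta^2$. A second comparison yields $y_k\ge\bar y_k-4\delta^2M=\bar y_k-\delta/100$. So $|y_0-\bar y_0|\le\delta/50$ on $[0,M]$.

For $0\le s<2r$, consider the window $[(s+\frac14)\ell,(s+\frac12)\ell]$, whose length is at least $800$. Throughout it, Chebyshev's inequality gives
$$\mathbb P\big(N(\tau)\notin[s\ell,(s+1)\ell)\big)\le16M/\ell^2=1/100.$$

- If $s$ is even, then $my_0\ge0.97$, so $g\ge1/2$ and $z'\ge\frac12-\frac32z$. Hence $z\ge0.3$ at the end of the window.
- If $s$ is odd, then $my_0\le0.03$, so $g\le0.04$ and $z'\le0.04-z$. Hence $z\le0.05$ at the end of the window.

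**Step 2: part (a).** Take $m$ disjoint directed paths $K\to K-1\to\dots\to0$, and $99m(K+1)$ further nodes called monitors. Node $0$ of every path attacks every monitor, and every monitor attacks node $K$ of every path. This structure is strongly connected and has $O(r^4)$ nodes. Set $\gamma=\beta$. Start every path as in Step 1, and every monitor at zero.

By symmetry, all paths share one trajectory $(y_k)$ and all monitors share one trajectory $z$, with
$$h_k=a+(1-\alpha)y_{k+1},\qquad g=\frac{1-(1-\alpha)(1-\beta y_0)^m}{\beta}.$$
These satisfy (13) and (14), because $a\ge\alpha$ and $(1-e^{-\beta s})/\beta\ge1-e^{-s}$ for $s\ge0$. The monitors make up 99% of the nodes. Hence $\langle i\rangle\ge0.297$ at the end of each even window, and $\langle i\rangle\le0.06$ at the end of each odd one.

**Step 3: part (b).** For an integer $d\ge m$, take layers $0,\dots,K$, where layer $k$ has $d^{k+1}$ nodes. Join every node of layer $k$ to every node of layer $k+1$, with symmetric attack probability $\beta/d^{k+2}$. Join one monitor to every node of layer $0$, with symmetric attack probability $\beta m/d$. Start layer $k$ at $\delta\mathbf 1\{k\in P\}$, and the monitor at zero.

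By symmetry, (1) reduces to a system in $(y_0,\dots,y_K,z)$. As $d\to\infty$, the influence of each layer on the next larger one vanishes, and so does that of the monitor on layer $0$. The reduced vector field converges uniformly to a smooth one with
$$h_k=\frac{1-(1-\alpha)e^{-\beta y_{k+1}}}\beta\quad(k<K),\qquad g=\frac{1-(1-\alpha)e^{-\beta my_0}}\beta.$$
These satisfy (13) and (14). By Step 1 and continuous dependence on the vector field, the monitor alternates $r$ times in $[0,T]$ for all sufficiently large $d$. ∎
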